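# The Tolerance Needed to Learn Mixed Equilibria

Claude

*Autonomous unpublished manuscript*

Fudenberg and Kreps showed that intended behavior can converge to any Nash equilibrium when players choose $\varepsilon_t$-best replies to empirical frequencies and $\varepsilon_t$ vanishes slowly enough. We determine how slowly. Suppose that $\varepsilon_t$ is nonincreasing and that some player's indifference in equilibrium depends on her rivals' mixing. Then convergence is possible if and only if $t\varepsilon_t/\log t\to\infty$, in which case it can be given probability one. At regular mixed equilibria we find, with its exact constant, the tolerance needed for behavior to converge at rate $t^{-b}$, $0<b<1/2$. Under smooth payoff shocks, the critical expected loss at a hyperbolic unstable equilibrium is of order $\log\log t/t$, and we find the constant when there is one unstable direction. The lower bounds cover all rules; the matching rules are tailored to the game. *Journal of Economic Literature* Classification Numbers: C72, D83.

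## 1. INTRODUCTION

A player who maximizes exactly against the record of her rivals' play is seldom indifferent, and so she seldom mixes. If her intended behavior is to converge to a mixed equilibrium, she must be willing to give something up. How much?

Fudenberg and Kreps (1993), hereafter FK, let a player fall short of a best reply by $\varepsilon_t$ at date $t$, where $\varepsilon_t\to0$. We call $\varepsilon_t$ the *tolerance*. They prove that non-Nash profiles are unstable and that every Nash equilibrium is locally stable for suitable rules (their Propositions 6.1 and 6.3). They give no rate. Their players use the equilibrium mixtures exactly, which by the law of the iterated logarithm generally takes a tolerance of order $\sqrt{\log\log t/t}$. We find the limits of their stability result in three steps:

(1) The true threshold is $\log t/t$. With a tolerance of that order, any equilibrium in which some player's indifference depends on her rivals' mixing is unstable in the same sense as a non-Nash profile. With any tolerance of larger order, every equilibrium can be reached with probability one.

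(2) Tolerance trades off against speed. At a regular mixed equilibrium, the critical tolerance for keeping behavior within $\delta_t$ of equilibrium is
$$\kappa\,\frac{\log(t\delta_t^2\log t)}{t\delta_t},$$
with an explicit constant $\kappa$. This holds for regularly decreasing $\delta_t$ that vanish more slowly than $\sqrt{\log\log t/t}$.

(3) Payoff shocks of the kind introduced by Harsanyi (1973a) change the threshold. If the shocks are smooth, an equilibrium that is hyperbolic and unstable under fictitious play becomes locally stable at an expected loss of order $\log\log t/t$, and at no smaller order.

Section 2 sets out the model, and Section 3 treats (1). Jordan (1993) discusses the difficulty of convergence under exact maximization. Rules with vanishing tolerance have since been studied as weakened fictitious play (Leslie and Collins, 2006) and as mean-based learning (Braverman *et al.*, 2018). The closest negative result we know is that of Muthukumar *et al.* (2020): in competitive $2\times2$ games, monotone rules that depend on empirical frequencies and have optimal regret do not converge in intended behavior. A recent preprint (arXiv:2612.22793) obtains almost sure convergence with optimal regret in those games, using jointly designed rules based on action counts. Both papers constrain regret rather than tolerance. Our bounds apply to games of any size and assume nothing about the form of the rules.

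Section 4 treats (2). The rules we construct are multidimensional relatives of the biased coins used to balance clinical trials (Efron, 1971; Chen, 1999). We analyze them with exponential Lyapunov functions, as in Hajek (1982). The underlying problem of minimizing an escape probability is studied by Dupuis and Kushner (1989).

Section 5 treats (3). Benaïm and Hirsch (1999), using Pemantle (1990), showed that exactly myopic play does not converge to linearly unstable equilibria of perturbed games. The nonconvergence theorem of Brandière and Duflo (1996), whose change of coordinates we borrow, admits square-summable departures from the mean dynamic. We show that in this model nonconvergence survives departures up to a constant times $\sqrt{\log\log t/t}$, and that this order cannot be improved.

Like the rules behind FK's Proposition 6.3, ours are built around a given equilibrium. Their purpose is to show that the lower bounds are exact. They do not explain how players would find that equilibrium.

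## 2. FORMULATION

Players $i=1,\dots,I$ repeatedly play a finite game with action sets $S^i$ and payoffs $u^i$. Write $S=\prod_iS^i$. We identify a mixed profile $\sigma$ with the product distribution it induces, and write $F(\sigma)$ for the expectation of a function $F$ on $S$. The distance between profiles is $\|\sigma-\sigma'\|=\max_{i,a}|\sigma^i(a)-\sigma'^i(a)|$. Euclidean norms are written $|\cdot|$.

Let $s_t$ be the profile played in round $t$, and let $z_t$ be the joint empirical distribution of $s_1,\dots,s_t$. *Behavior rules* assign to each history of length $t$ an intended profile $\phi_t$, from which $s_{t+1}$ is drawn. The *loss* of action $a$ is
$$\Delta^i_t(a)=\max_{b\in S^i}u^i(b,z_t^{-i})-u^i(a,z_t^{-i}).$$

DEFINITION. The rules have *tolerance* $(\varepsilon_t)$ if there is a date $T$ such that $\sum_a\phi^i_t(a)\Delta^i_t(a)\le\varepsilon_t$ for every $i$, every $t\ge T$, and every history. They have *strong tolerance* $(\varepsilon_t)$ if, in the same circumstances, $\Delta_t^i(a)\le\varepsilon_t$ whenever $\phi^i_t(a)>0$.

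When $\varepsilon_t\to0$, these are FK's asymptotic myopia and strong asymptotic myopia, relative to empirical assessments. If assessments differ from $z_t^{-i}$ by at most $\eta_t$ after every history, the tolerance increases by $O(\eta_t)$. The initial weights of fictitious play thus add only $O(1/t)$.

Following FK, we call $\sigma_*$ *unstable* for given rules if there is a $\delta>0$ such that, after any history, the probability that $\|\phi_t-\sigma_*\|<\delta$ at all later dates is zero. It is *locally stable* if, for every $\eta>0$, there is a history after which $\phi_t\to\sigma_*$ with probability above $1-\eta$.

Let $S_*=\prod_iS^i_*$ be the support of a Nash equilibrium $\sigma_*$.

DEFINITION. The equilibrium $\sigma_*$ is *properly mixed* if, for some player $i$ and some $a,b\in S^i_*$, the function $u^i(a,\cdot)-u^i(b,\cdot)$ is not identically zero on $S_*^{-i}$.

In almost every game, each equilibrium is either pure or properly mixed (see Section 4).

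## 3. THE THRESHOLD FOR CONVERGENCE OF BEHAVIOR

PROPOSITION 3.1. *Let $\sigma_*$ be properly mixed, and let $\varepsilon_t$ be nonincreasing with $\liminf t\varepsilon_t/\log t<\infty$. Then $\sigma_*$ is unstable for all rules with tolerance $(\varepsilon_t)$.*

A player keeps mixing between two actions only while their cumulative payoffs differ by $O(t\varepsilon_t)$. Near equilibrium that difference is almost a fair random walk, and such a walk cannot be held in an interval of logarithmic width.

*Proof.* Take $i,a,b$ from the definition, and put $f=u^i(a,\cdot)-u^i(b,\cdot)$ and $Y_t=\sum_{n\le t}f(s_n)$. Choose $M>0$ so that $T\varepsilon_T\le M\log T$ for infinitely many $T$. Set
$$p=\tfrac12\min\{\sigma^i_*(a),\sigma^i_*(b)\},\qquad\theta=p/(8M).$$
Under $\sigma_*$ the function $f$ has mean zero and is not constant, so $e^{\theta f}$ has mean above one. Hence there are $c>0$ and $\delta\in(0,p)$ such that $e^{\theta f}$ has mean at least $1+c$ under every profile within $\delta$ of $\sigma_*$.

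Fix a large $T$ as above and a history of length $T$. Let $\tau$ be the first $t\ge T$ with $\|\phi_t-\sigma_*\|\ge\delta$, capped at $2T$, and suppose that $\tau>T$. For $T\le t<\tau$, both actions have probability at least $p$, and one of them has loss at least $|Y_t|/t$. Thus
$$|Y_t|\le t\varepsilon_t/p\le w:=(2M/p)\log T.$$
At each such date $e^{\theta Y_t}$ increases in conditional expectation by at least $ce^{-\theta w}$. Since $Y_\tau\le w+\max|f|$,
$$ce^{-\theta w}\,\mathbf E[\tau-T]\le e^{\theta(w+\max|f|)}.$$
But $e^{2\theta w}=T^{1/2}$, so $\mathbf P(\tau=2T)=O(T^{-1/2})$ uniformly over histories. Now let $T\to\infty$. ∎

The next result shows that the bound is exact.

PROPOSITION 3.2. *Let $\sigma_*$ be any Nash equilibrium, and suppose that $t\varepsilon_t/\log t\to\infty$. There are rules with strong tolerance $(\varepsilon_t)$ under which, starting from the empty history, $\phi_t\to\sigma_*$ with probability one.*

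The proof is in the Appendix. The players bias their mixtures, by a vanishing amount, against the accumulated sampling error. If the error nonetheless nears the tolerated limit, they cancel it with a finite sequence of pure actions from the support and start again. Almost surely this happens only finitely often.

We add two remarks.

(1) FK argue, after defining local stability, that runs of bad luck preclude a probability-one statement for a mixed target. Proposition 3.2 shows that they do not, because the players can interrupt such runs.

(2) FK also consider exactly myopic players whose assessments are only approximately empirical. Our construction uses only actions in $S_*$ and keeps $|z_t-\sigma_*|=o(\varepsilon_t)$ surely. It is therefore exactly myopic for players who assess $\sigma_*^{-i}$ whenever this is within $\varepsilon_t$ of $z_t^{-i}$. Together with Proposition 3.1, this shows that $\log t/t$ is also the threshold for uniform bounds on assessment error.

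## 4. TOLERANCE AND THE SPEED OF CONVERGENCE

Biasing the mixtures economizes on tolerance, but it keeps behavior away from equilibrium. We now measure this trade-off.

DEFINITION. A positive sequence $\alpha_t$ is *admissible* if it is nonincreasing with limit zero, $t\alpha_t^2$ is nondecreasing, and $t\alpha_t^2/\log\log t\to\infty$. For such a sequence put
$$\Lambda_t(\alpha)=\log(t\alpha_t^2\log t),\qquad L_t(\alpha)=\Lambda_t(\alpha)/\alpha_t.$$

For example, if $\alpha_t=t^{-b}$ with $0<b<1/2$, then $L_t\sim(1-2b)t^b\log t$.

### *Regular Equilibria*

Fix a reference action in each $S^i_*$. Let $F(s)$ list, for every player and each of her other actions in $S_*^i$, the payoff of that action against $s^{-i}$ minus the payoff of the reference action. Then $F(\sigma_*)=0$. For a vector $y$ in the space where $F$ takes values, write $y^i_a$ for its coordinates, with $y^i_a=0$ at reference actions.

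A *direction* is a list $d=(d^i)$ in which $d^i$ is supported on $S^i_*$ and sums to zero. Let $J$ be the derivative of $d\mapsto F(\sigma_*+d)$ at zero. The equilibrium is *quasi-strict* if all best replies to it lie in its support. It is *regular* if in addition $J$ is invertible. In almost every game all equilibria are regular (Harsanyi, 1973b), and a regular equilibrium that is not pure is properly mixed.

Three objects determine the constant. The first two measure the noise in $\lambda\cdot F$ and the players' power to offset it:
$$v(\lambda)=\sum_s\sigma_*(s)(\lambda\cdot F(s))^2,\qquad m(\lambda)=\max_{\|d\|\le1}\lambda\cdot Jd .$$
The third is the set of payoff differences permitted by one unit of tolerance,
$$D=\Big\{y:\ \sum_{a\in S^i_*}\sigma^i_*(a)\big(\max_{b}y^i_b-y^i_a\big)\le1\text{ for all }i\Big\}.$$
For strong tolerance we use instead $D=\{y:\max_ay^i_a-\min_ay^i_a\le1\text{ for all }i\}$. Either set is compact and convex, with zero in its interior.

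Writing $h_D(\lambda)=\max_{y\in D}\lambda\cdot y$, define
$$\kappa=\inf\Big\{c>0:\ \text{for some }x,\quad c\,h_D(\lambda)-\lambda\cdot x\ge\frac{v(\lambda)}{2m(\lambda)}\ \text{ for all }\lambda\ne0\Big\}.\tag{4.1}$$
At a regular equilibrium that is not pure, $v/m$ lies between two positive multiples of $|\lambda|$, so $0<\kappa<\infty$. If $D$ is symmetric, as it is for strong tolerance, we may take $x=0$, and then $\kappa=\max_{\lambda\ne0}v(\lambda)/(2m(\lambda)h_D(\lambda))$.

PROPOSITION 4.1. *Let $\sigma_*$ be regular and not pure, and let $\delta_t$ be admissible. Fix either notion of tolerance, with the corresponding $\kappa$. Let $\mathcal E$ be the event that $\|\phi_t-\sigma_*\|\le\delta_t$ for all large $t$.*

*(a) If $\limsup t\varepsilon_t/L_t(\delta)<\kappa$, then $\mathcal E$ has probability zero, after any history, for all rules with that tolerance.*

*(b) If $\liminf t\varepsilon_t/L_t(\delta)>\kappa$, then for every $\eta>0$ there are rules with that tolerance under which $\mathcal E$ has probability at least $1-\eta$ from the empty history. For strong tolerance the probability can be made one.*

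In matching pennies with payoffs $\pm1$, we have $v(\lambda)=4(\lambda_1^2+\lambda_2^2)$ and $m(\lambda)=4(|\lambda_1|+|\lambda_2|)$. The set $D$ is $[-2,2]^2$, or $[-1,1]^2$ in the strong case. The critical tolerance for convergence at rate $t^{-b}$ is therefore
$$\tfrac14(1-2b)\,t^{b-1}\log t,$$
and the critical strong tolerance is twice as large.

The proof is in the Appendix, but the formula has a simple explanation. The cumulative sum of $\lambda\cdot F$ has variance $v(\lambda)$ per round, and the players can give it a restoring drift of $\delta_tm(\lambda)$. An excursion of height $y$ then has probability about $\exp(-2\delta_tm(\lambda)y/v(\lambda))$. New excursions begin at a rate of about $\delta_t^2$. Since $\delta_t^2e^{-\Lambda_t}=1/(t\log t)$ is at the border of summability, the critical height is $L_tv(\lambda)/(2m(\lambda))$. Condition (4.1) asks for a center $x$ that leaves this much room in every direction. The substance of part (b) is that the players can defend all directions at once without needing more room.

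### *Equilibria That Are Not Regular*

With three or more players, a payoff difference may depend on the correlation in the rivals' past play. Independent biases affect correlations only at higher order, and this changes the trade-off.

Let $V$ be the span of $F(S_*)$. The *order* of a properly mixed equilibrium is the least $k$ such that, for every nonzero $\lambda\in V$, the polynomial $d\mapsto\lambda\cdot F(\sigma_*+d)$ has a nonzero term of degree at most $k$. Each coordinate of $F$ depends on at most $I-1$ players, so $1\le k\le I-1$.

PROPOSITION 4.2. *Let $\sigma_*$ be quasi-strict and properly mixed, of order $k$. There are constants $0<\kappa_1\le\kappa_2<\infty$ such that, whenever $\delta_t^k$ is admissible, Proposition 4.1 holds with $L_t(\delta^k)$ in place of $L_t(\delta)$, with $\kappa_1$ in part (a), and with $\kappa_2$ in part (b).*

The order $I-1$ does occur. Let all actions be $\pm1$, let one player receive the product of all actions and the others receive zero, and take the uniform profile.

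## 5. GAMES WITH PAYOFF SHOCKS

### *The Model*

As in FK's Section 7, player $i$ now receives $u^i(s)+e^i(s^i)$. She privately observes the shock $e^i$ before acting. Shocks are independent across players, i.i.d. over time, integrable, and absolutely continuous.

Here $\phi_t$ denotes the distribution of the next profile given all past actions and shocks, and losses are computed with the current shock included. *Strong tolerance* bounds the loss at every value of that shock, as FK do. *Tolerance* bounds its expectation over the shock, the variant raised in their footnote 23.

Following Hofbauer and Sandholm (2002), we work with $W^i(y)=\mathbf E\max_a(y_a+e^i(a))$, whose gradient is the distribution of the best reply to the payoff vector $y$. Exactly myopic play against $z$ gives the product distribution
$$\beta(z)=\bigotimes_i\nabla W^i\big(u^i(\cdot,z^{-i})\big).$$
A *Nash distribution* is a fixed point $\sigma_*$ of $\beta$.

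*Assumption 5.1.* The Nash distribution $\sigma_*$ has full support. Each $W^i$ is $C^3$ near $u^i(\cdot,\sigma_*^{-i})$, and the kernel of its Hessian $\Gamma^i$ at that point consists of the constant vectors. The derivative $B$ of $\beta$ at $\sigma_*$, acting on the vectors in $\mathbb R^S$ that sum to zero, has an eigenvalue with real part above one and none with real part equal to one.

The last condition says that $\sigma_*$ is a hyperbolic unstable rest point of $\dot z=\beta(z)-z$.

For a function $\ell$ on $S$, let $v(\ell)$ be its variance under $\sigma_*$, and put $\ell^i(a)=\ell(a,\sigma_*^{-i})$. For tolerance, define
$$g_t=\sqrt{\varepsilon_t},\qquad m(\ell)=\sum_i\sqrt{2\,\ell^i\cdot\Gamma^i\ell^i}.$$
For strong tolerance, define
$$g_t=\varepsilon_t,\qquad m(\ell)=\sum_i\sum_{a<b}|\Gamma^i_{ab}|\,|\ell^i(a)-\ell^i(b)|.$$
Finally, let $\rho_t=\sqrt{\log\log t/t}$.

### *The Threshold*

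PROPOSITION 5.2. *Under Assumption 5.1, for either notion of tolerance, there are constants $0<\kappa_-\le\kappa_+<\infty$ with the following properties.*

*(a) If $\limsup g_t/\rho_t<\kappa_-$, then for all rules with that tolerance, and after any history, almost surely neither $z_t$ nor $\phi_t$ converges to $\sigma_*$.*

*(b) If $\liminf g_t/\rho_t>\kappa_+$, then $\sigma_*$ is locally stable for some rules with that tolerance.*

*(c) If $B$ has just one eigenvalue $\mu$ with real part above one, counting multiplicity, and $\ell$ is its left eigenvector, then*
$$\kappa_-=\kappa_+=\frac{\sqrt{(\mu-\tfrac12)\,v(\ell)}}{m(\ell)}.$$

The proof is in the Appendix. The reason for the new scale is that the shocks now do the mixing, so tolerance is needed only to offset the instability. It buys a shift of order $g_t$ in the action probabilities. That shift must overcome the largest sampling errors, which are of order $\rho_t$.

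As an example, take the $2\times2$ game in which both players receive one if their actions match and zero otherwise. Suppose that each player's shock difference has a smooth symmetric density, with value $f>1/2$ at zero. At the uniform Nash distribution, $B$ has eigenvalues $2f$, $-2f$, and $0$. The function $\ell$ counts the players who choose the first action, so $v(\ell)=1/2$. The critical tolerance and critical strong tolerance are, respectively,
$$\frac{4f-1}{32f}\cdot\frac{\log\log t}{t}\qquad\text{and}\qquad\frac{\sqrt{4f-1}}{4f}\sqrt{\frac{\log\log t}{t}}.$$
Thus an expected loss of $\log\log t/(32t)$ suffices however small these shocks are, while without shocks no multiple of $\log t/t$ suffices. Under strong tolerance the comparison is reversed, and shocks make the equilibrium harder to sustain.

With several unstable directions, the proof gives explicit values of $\kappa_-$ and $\kappa_+$, but we have not determined the exact constant.

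## APPENDIX: REMAINING PROOFS

All estimates are for large $t$, and unnamed positive constants $c,C$ may change from line to line. In each construction, a player whose prescribed behavior would violate the tolerance at a date $t\ge T$ uses an exact best reply instead. The rules then have the required tolerance after every history, and we need only check that this clause is not invoked on the paths of interest.

We use two standard facts.

*Fact 1* (the supermartingale maximal inequality; Robbins and Siegmund, 1971). Let $Z_t\ge0$ satisfy $\mathbf E_tZ_{t+1}\le(1-p_t)Z_t+q_t$ from date $T$ until a stopping time $\tau$, where $p_t\in[0,1]$ and $q_t\ge0$ are deterministic and $\sum q_t<\infty$. Then $Z_t$ reaches $y$ by date $\tau$ with probability at most $(Z_T+\sum_{t\ge T}q_t)/y$. If $\sum p_t=\infty$, then $Z_t\to0$ almost surely on $\{\tau=\infty\}$.

*Fact 2* (a case of the Gärtner–Ellis theorem; Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose that $n_j\to\infty$ and $n_j^{-1}\log\mathbf Ee^{\theta n_jM_j}\to\theta^2\bar v/2$ for every real $\theta$, where $\bar v>0$. Then $n_j^{-1}\log\mathbf P(M_j>y)\to-y^2/(2\bar v)$ for each $y>0$.

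### *Three Lemmas*

Fix an admissible $\alpha_t$, and write $\Lambda_t,L_t$ for $\Lambda_t(\alpha),L_t(\alpha)$. Both increase to infinity. Since $1\le\alpha_t/\alpha_{t+1}\le\sqrt{1+1/t}$, we have
$$\Lambda_t=o(t\alpha_t^2),\qquad L_{t+1}-L_t=O(L_t/t)=o(\alpha_t),\qquad\alpha_t^2e^{-\Lambda_t}=\frac1{t\log t}.\tag{A.1}$$

In the lemmas, $F$ is any vector-valued function on $S$ with $F(\sigma_*)=0$. The space $V$ and the form $v$ are defined from it as in Section 4, and $Y_t=\sum_{n\le t}F(s_n)$. The $\mathcal N_t$ are compact sets of profiles that contain $\sigma_*$ and shrink to it.

LEMMA A.1. *Let $K\subset V$ be compact and convex, with $0$ and $x$ in its interior relative to $V$. Suppose that the profiles in $\mathcal N_t$ have support in $S_*$ and that, uniformly over nonzero $\lambda\in V$,*
$$\min_{\sigma\in\mathcal N_t}\lambda\cdot F(\sigma)\le-(1-o(1))\frac{\alpha_tv(\lambda)}{2(h_K(\lambda)-\lambda\cdot x)}.$$
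*Then for every $\eta>0$ and all large $T$, there are rules using only $S_*$ under which, from the empty history:*

*(i) surely, $Y_t\in(1+\eta)L_tK$ and $|z_t-\sigma_*|\le\eta$ for all $t\ge T$;*

*(ii) with probability at least $1-\eta$, $\phi_t\in\mathcal N_t$ for all $t\ge T$;*

*(iii) with probability one, $\phi_t\in\mathcal N_t$ for all large $t$.*

*Proof.* To *schedule* a distribution $\pi$ on $S_*$ is to play, at step $j$, a pure profile $s$ whose count since the start of the schedule is furthest below $j\pi(s)$. After each step the deficits sum to zero and all exceed $-1$. So every count is within $|S|$ of $j\pi(s)$.

The players schedule $\sigma_*$ for $T$ rounds and then alternate between attempts and resets. Each attempt begins at a date when every coordinate of $N_t=t(z_t-\sigma_*)$ is at most $|S|$ in absolute value. Note that $Y_t=\sum_sN_t(s)F(s)$.

*Attempts.* Choose $\eta'>0$ so small that
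$$x+(1+\eta')^2(K-x)\subset(1+\eta/2)K.$$
Choose a convex set $K'$ between $K-x$ and $(1+\eta')(K-x)$ whose gauge $\gamma(y)=\inf\{c>0:y\in cK'\}$ is $C^2$ away from zero. Put $X_t=Y_t-L_tx$ and $\lambda_t=\nabla\gamma(X_t)$.

During an attempt the players use a profile in $\mathcal N_t$ that minimizes $\lambda_t\cdot F$, or $\sigma_*$ if $X_t=0$. The gradient of a gauge satisfies $h_{K'}(\lambda_t)=1$. Hence $h_K(\lambda_t)-\lambda_t\cdot x\le1$, and
$$\lambda_t\cdot F(\phi_t)\le-(1-o(1))\,\alpha_tv(\lambda_t)/2.\tag{A.2}$$
The attempt fails as soon as $\gamma(X_t)>(1+\eta')L_t$ or $|z_t-\sigma_*|>\eta/2$.

Choose $\theta<1$ with $1+\nu:=\theta(1+\eta')>1$, and set
$$\Psi(y)=\exp\big(\theta\sqrt{1+\gamma(y)^2}\big),\qquad\Phi_t=\Psi(\alpha_tX_t).$$
We claim that during an attempt
$$\mathbf E_t\Phi_{t+1}\le\Phi_t+C\alpha_t^2.\tag{A.3}$$
Because $\alpha_t$ is nonincreasing, $\Phi_{t+1}\le\Psi(\alpha_tX_{t+1})$. By (A.1), $X_{t+1}-X_t=F(s_{t+1})+o(\alpha_t)$. At $y=\alpha_tX_t$, the gradient of $\Psi$ is a nonnegative multiple of $\lambda_t$, and as $|y|\to\infty$,
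$$\nabla\Psi=(\theta+o(1))\Psi\lambda_t,\qquad\nabla^2\Psi=\Psi\big(\theta^2\lambda_t\lambda_t^\top+o(1)\big).$$
By Taylor's theorem and (A.2), the expected increment is at most
$$\alpha_t^2\Phi_t\big[-\theta(1-\theta)v(\lambda_t)/2+o(1)\big]$$
as $|y|$ and $t$ grow. Since $v(\lambda_t)$ is bounded away from zero, this is negative once $|y|$ exceeds some constant. For smaller $|y|$, the first-order term is at most $o(\alpha_t^2)$ by (A.2). The remainder is $O(\alpha_t^2)$, because $\nabla\Psi$ is Lipschitz on bounded sets. This proves (A.3).

Let $Z_t=\Phi_te^{-(1+\nu)\Lambda_t}$. By (A.1) and (A.3), its expected increments are at most $C/(t(\log t)^{1+\nu})$, which is summable. At the start of an attempt $\gamma(X_t)\le L_t+O(1)$, because $-x\in K'$. So the initial value of $Z_t$ tends to zero as $T\to\infty$.

The first kind of failure implies $Z_t\ge1$, and by Fact 1 its probability tends to zero with $T$. So does the probability of the second kind, by Azuma's inequality and a union bound over dates, since $\mathcal N_t$ shrinks to $\sigma_*$. Thus for large $T$ every attempt fails with conditional probability at most $\min\{\eta,1/2\}$.

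*Resets.* After a failure at date $\tau$, choose $n$ so large that $\sigma_*-N_\tau/n$ is a distribution on $S_*$, and schedule it for $n$ rounds. For $j\le n$, each coordinate of $N_{\tau+j}$ is within $|S|$ of that of $(1-j/n)N_\tau$. A new attempt can therefore begin at $\tau+n$.

At the failure date, $Y_\tau$ is within a bounded distance of $(1+\eta/2)L_\tau K$, and $|z_\tau-\sigma_*|\le\eta/2+O(1/\tau)$. Since $K$ is convex with zero in its interior and $L_t$ increases to infinity, (i) continues to hold during the reset. Parts (ii) and (iii) follow from the bound on the failure probability. ∎

LEMMA A.2. *Let $K$ be compact, let $\Theta$ be a compact set on which $v>0$, and let $0<\eta<1/4$. Suppose that for every $x\in K$ some $\lambda\in\Theta$ satisfies $h_K(\lambda)-\lambda\cdot x\le1-4\eta$. Suppose also that, uniformly over $\lambda\in\Theta$ and $\sigma\in\mathcal N_t$,*
$$\lambda\cdot F(\sigma)\ge-(1+o(1))\,\alpha_tv(\lambda)/2.$$
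*Then under any rules and after any history, the probability that $\phi_t\in\mathcal N_t$ and $Y_t\in L_tK$ for all large $t$ is zero.*

*Proof.* It suffices to treat the event that both conditions hold from a fixed date on. From that date, replace $\phi_t$ by $\sigma_*$ whenever $\phi_t\notin\mathcal N_t$. This does not lower the probability of the event, so we may assume that $\phi_t\in\mathcal N_t$ always.

Suppose that $Y_t\in L_tK$, and choose $\lambda$ for $x=Y_t/L_t$. Consider the next $n_t=\lceil A\Lambda_t/\alpha_t^2\rceil$ rounds, where $A$ is a constant fixed below. By (A.1), $n_t=o(t)$, so $\alpha$ and $L$ change only by a factor $1+o(1)$ in this interval. Put $U_j=\lambda\cdot(Y_{t+j}-Y_t)$, and let $\tau$ be the first $j$ with $U_j>(1-3\eta)L_t$. If $\tau\le n_t$, then $\lambda\cdot Y_{t+\tau}>L_t(h_K(\lambda)+\eta)$, and so $Y_{t+\tau}\notin L_{t+\tau}K$.

Let $\theta=(1+\eta)\alpha_t$. In each of these rounds the conditional mean of $e^{\theta\lambda\cdot F}$ is at least
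$$1+\tfrac12\alpha_t^2v(\lambda)\big[(1+\eta)^2-(1+\eta)-o(1)\big]\ge1+c\alpha_t^2,$$
where $c$ does not depend on $A$. Thus $e^{\theta U_j}(1+c\alpha_t^2)^{-j}$ is a submartingale. Fix $A$ so that $(1+c\alpha_t^2)^{-n_t}\le e^{-2\Lambda_t}$. Stopping at $\tau\wedge n_t$ gives
$$1\le e^{(1-2\eta)\Lambda_t+o(1)}\big[\mathbf P(\tau\le n_t)+e^{-2\Lambda_t}\big].$$
Using (A.1) and $\Lambda_t\to\infty$, we obtain
$$\mathbf P(\tau\le n_t)\ge e^{-(1-\eta)\Lambda_t}\ge\frac{n_t}{t\log t}.$$
Apply this bound to consecutive intervals, with $t_{j+1}=t_j+n_{t_j}$. The lower bounds have infinite sum, because $\sum1/(t\log t)$ diverges. An exit therefore occurs almost surely. ∎

LEMMA A.3. *Suppose that for every nonzero $\lambda\in V$, the polynomial $d\mapsto\lambda\cdot F(\sigma_*+d)$ has a nonzero term of degree at most $k$. Then there is a $c>0$ such that, for all small $\delta$ and all $\lambda\in V$,*
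$$\min_{\|d\|\le\delta}\lambda\cdot F(\sigma_*+d)\le-c\,\delta^k|\lambda|.$$
*The hypothesis always holds with $k=I$.*

*Proof.* Consider the finite-dimensional space of polynomials in $d$ that vanish at zero and are affine in each $d^i$. Norm it by adding norms of the homogeneous parts. Each such polynomial has mean zero on $\{\|d\|\le1\}$, which is a product of symmetric sets. By compactness, its minimum there is at most $-c$ times its norm.

Apply this to $d\mapsto\lambda\cdot F(\sigma_*+\delta d)$. The linear map from $\lambda$ to the terms of degree at most $k$ is injective, so this polynomial has norm at least $c\delta^k|\lambda|$. For the last claim, a nonzero $\lambda\in V$ gives a nonzero polynomial, and its degree is at most $I$. ∎

### *Proof of Proposition 3.2*

If $\sigma_*$ is pure, the players simply repeat it. Otherwise let $M_t=\inf_{n\ge t}n\varepsilon_n/\log n$, which increases to infinity. Starting from a large date $t_0$, put
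$$\alpha_t=\max_{t_0\le n\le t}\ \sqrt{n/t}\,\max\{M_n^{-1/2},n^{-1/4}\}.$$
This sequence is admissible, and $L_t\le2M_t^{1/2}\log t=o(t\varepsilon_t)$.

Take $F(s)=\mathbf 1_s-\sigma_*$, where $\mathbf 1_s$ is the point mass at $s$, so that $Y_t=t(z_t-\sigma_*)$. Let $\mathcal N_t$ consist of the profiles on $S_*$ within $\alpha_t^{1/(2I)}$ of $\sigma_*$. By Lemma A.3, $\min_{\mathcal N_t}\lambda\cdot F\le-c\sqrt{\alpha_t}\,|\lambda|$. Hence Lemma A.1 applies with $K$ the unit ball and $x=0$.

By (i), $|z_t-\sigma_*|=o(\varepsilon_t)$ surely, so every action in the support of $\sigma_*$ has loss $o(\varepsilon_t)$. By (iii), $\phi_t\to\sigma_*$ almost surely. ∎

### *Proof of Proposition 4.1*

Take $F$ as in Section 4 and $\alpha_t=\delta_t$. Regularity implies that $V$ is the whole space.

(a) Choose $\limsup t\varepsilon_t/L_t<c_1<c_2<\kappa$. Almost surely on $\mathcal E$, $z_t\to\sigma_*$, by the strong law for bounded martingale differences. By quasi-strictness, actions outside the support eventually have losses bounded away from zero. Their total probability is then at most $CL_t/t=o(\delta_t)$. Moreover $\phi^i_t(a)/\sigma^i_*(a)\to1$ on the support, so the tolerance forces $Y_t\in c_1L_tD$ for all large $t$.

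Let $\mathcal N_t$ consist of the profiles within $\delta_t$ of $\sigma_*$ that put at most $CL_t/t$ outside $S_*$. For these profiles,
$$\lambda\cdot F(\sigma)\ge-(1+o(1))\,\delta_tm(\lambda).$$
Let $\Theta=\{\lambda\ne0:v(\lambda)=2m(\lambda)\}$, which is compact. Since $c_2<\kappa$, (4.1) and homogeneity give, for every $x$, a $\lambda\in\Theta$ with $c_2h_D(\lambda)-\lambda\cdot x<1$. Then
$$c_1h_D(\lambda)-\lambda\cdot x\le1-(c_2-c_1)\min_\Theta h_D.$$
Lemma A.2, with $K=c_1D$, shows that $\mathcal E$ is null.

(b) Choose $\kappa<c_1<\liminf t\varepsilon_t/L_t$, and take $x$ satisfying the inequality in (4.1) for $c_1$. That inequality puts $x$ in the interior of $K=c_1D$. Let $\mathcal N_t$ consist of the profiles on $S_*$ within $\delta_t$ of $\sigma_*$. Then
$$\min_{\mathcal N_t}\lambda\cdot F=-(1+o(1))\,\delta_tm(\lambda),\qquad m(\lambda)\ge\frac{v(\lambda)}{2(h_K(\lambda)-\lambda\cdot x)}.$$
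Apply Lemma A.1. Take $\eta$ so small that $(1+\eta)c_1<\liminf t\varepsilon_t/L_t$ and that all best replies lie in the support whenever $|z_t-\sigma_*|\le\eta$.

For strong tolerance, (i) shows that every action in the support has loss at most $\varepsilon_t$, and (iii) completes the proof. For tolerance, (i) bounds the expected loss by $(1+o(1))(1+\eta)c_1L_t/t\le\varepsilon_t$ whenever $\phi_t\in\mathcal N_t$, and (ii) completes the proof. ∎

### *Proof of Proposition 4.2*

Take $\alpha_t=\delta_t^k$, with $\mathcal N_t$ as in the corresponding part of the preceding proof.

For (b), Lemma A.3 verifies the hypothesis of Lemma A.1 when $x=0$ and $K$ is a large enough ball in $V$. All losses on the support are then $O(L_t/t)$.

For (a), the minimality of $k$ gives a nonzero $\lambda\in V$ whose polynomial has no terms of degree below $k$. Let $f=\lambda\cdot F$. The mass outside the support is $o(\alpha_t)$, so $|f(\sigma)|\le C\alpha_t$ on $\mathcal N_t$. On $\mathcal E$, the tolerance gives $|\sum_{n\le t}f(s_n)|\le Ct\varepsilon_t$ for large $t$. Apply Lemma A.2 to the scalar function $f$, with $\Theta=\{\pm\theta_0\}$. Its drift condition holds if $\theta_0$ is large, and its condition on $K$ then holds for a short enough interval about zero. ∎

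### *Proof of Proposition 5.2*

Write $r_t=\phi_t-\beta(z_t)$. We first find how large this departure can be.

LEMMA A.4. *As $z_t\to\sigma_*$ and $g_t\to0$, all behavior permitted by the tolerance has $|r_t|=O(g_t)$. The supremum of $\ell\cdot r_t$ over such behavior is $g_t(m(\ell)+o(1))$, uniformly for bounded $\ell$.*

*Proof.* Consider one player, with payoff vector $y$, tolerance $\varepsilon$, and action distribution $\pi$. We omit the superscript on $W$ and $\Gamma$.

If her expected loss is at most $\varepsilon$, then $W(y+d)\ge W(y)-\varepsilon+d\cdot\pi$ for every vector $d$. Hence
$$d\cdot(\pi-\nabla W(y))\le\varepsilon+\tfrac12d\cdot\Gamma d+o(|d|^2).$$
Normalize $\ell^i$ to sum to zero. If it is nonzero, take $d=\ell^i\sqrt{2\varepsilon/(\ell^i\cdot\Gamma\ell^i)}$. This gives
$$\ell^i\cdot(\pi-\nabla W(y))\le(1+o(1))\sqrt{2\varepsilon\,\ell^i\cdot\Gamma\ell^i}.$$
Conversely, a best reply to $y+d$ shifts her action distribution by $\Gamma d+o(|d|)$. Its expected loss is
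$$W(y)-W(y+d)+d\cdot\nabla W(y+d)=\tfrac12d\cdot\Gamma d+o(|d|^2).$$
So the bound is attained asymptotically after $d$ is multiplied by a factor $1-o(1)$.

Under strong tolerance, she maximizes $\ell^i\cdot\pi$ by choosing the $\varepsilon$-optimal action with the largest $\ell^i$. The probability that a set $A$ contains an $\varepsilon$-optimal action is
$$\mathbf 1_A\cdot\nabla W(y+\varepsilon\mathbf 1_A)=\mathbf 1_A\cdot\nabla W(y)+\varepsilon\sum_{a\in A,\,b\notin A}|\Gamma_{ab}|+o(\varepsilon).$$
Here we use that $\Gamma$ has zero row sums and nonpositive off-diagonal entries. Integrating over the upper level sets of $\ell^i$ gives her term in $m(\ell)$.

Taking $\ell^i$ to be plus or minus an indicator shows that each marginal moves by $O(g_t)$. To first order, $\ell\cdot r_t$ is then the sum of the players' separate contributions. ∎

*Coordinates.* Put $x_t=z_t-\sigma_*$ and $H=B-\mathrm{Id}$. Let $E^s$ and $E^u$ be the stable and unstable subspaces of $H$, and let $P$ project onto $E^u$ along $E^s$. The vector field $\beta(z)-z$ is $C^2$. By the stable manifold theorem, its local stable manifold is the graph of a $C^2$ map $G$ from a neighborhood of zero in $E^s$ to $E^u$, with $G(0)=0$ and $DG(0)=0$.

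Let $w(x)=Px-G(x-Px)$. The derivative of $w$ along the vector field is $C^1$ and vanishes where $w=0$. It can therefore be written $A(x)w(x)$, with $A$ continuous and $A(0)=H|_{E^u}$. Near $\sigma_*$, the sequence $w_t=w(x_t)$ satisfies
$$w_{t+1}=w_t+\frac{A_tw_t+P_t(r_t+\xi_{t+1})}{t+1}+O(t^{-2}),\tag{A.4}$$
where $A_t=A(x_t)$, $P_t=Dw(x_t)$, and $\xi_{t+1}=\mathbf 1_{s_{t+1}}-\phi_t$.

We identify linear functionals on zero-sum vectors with functions on $S$, up to constants. The space $E^u$ lies in the range of $B$, and hence in the tangent space to the product distributions. So any functional $\ell$ that does not vanish on $E^u$ has some nonconstant $\ell^i$, and $m(\ell)$ and $v(\ell)$ are both positive.

*Part (a).* Fix a nonzero functional $\ell$ on $E^u$. For $q\ge1$, put $\ell_q=\ell\circ q^{-H}\circ P$, where $q^{-H}=e^{-H\log q}$ acts on $E^u$. Define
$$\kappa_-=\frac{\big(2\int_1^\infty v(\ell_q)q^{-2}\,dq\big)^{1/2}}{\int_1^\infty m(\ell_q)q^{-3/2}\,dq}.\tag{A.5}$$
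Suppose that eventually $g_t\le c_1\rho_t$, with $c_1<\kappa_-$. Convergence of $\phi_t$ almost surely implies that of $z_t$, so suppose that $z_t\to\sigma_*$ with positive probability. By Egorov's theorem, there are a large $T$ and a deterministic $\omega_t\to0$ such that the event $\mathcal E=\{|x_t|\le\omega_t\text{ for all }t\ge T\}$ has positive probability.

Set $\xi'_{t+1}=P_t\xi_{t+1}$ if $|x_t|\le\omega_t$. Otherwise let $\xi'_{t+1}=P(\mathbf 1_s-\sigma_*)$, for an auxiliary independent draw $s$ from $\sigma_*$. These are bounded martingale differences. Their conditional covariances converge, uniformly over histories, to the covariance of $P(\mathbf 1_s-\sigma_*)$.

We first show that, almost surely on $\mathcal E$,
$$|w_t|\le C\rho_t\quad\text{for all large }t,\tag{A.6}$$
with $C$ deterministic. Let $\Xi_t=\sum_{n\ge t}\xi'_{n+1}/(n+1)$. Azuma's maximal inequality and the Borel–Cantelli lemma, applied at the dates $2^j$, give $|\Xi_t|\le C\rho_t$ eventually. By (A.4), on $\mathcal E$ the vector $\tilde w_t=w_t+\Xi_t$ satisfies
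$$\tilde w_{t+1}=\tilde w_t+\frac{A_t\tilde w_t+O(\rho_t)}{t+1}.$$
In a suitable inner product, $\langle w,A_tw\rangle\ge c|w|^2$ for large $t$. If $|\tilde w_t|$ exceeded a large enough multiple of $\rho_t$ at a late date, it would increase from then on, since $\rho_t$ decreases. This contradicts $\tilde w_t\to0$, and (A.6) follows.

Now fix a large integer $Q$, and put $t_j=Q^j$. Define
$$M_j=\frac1{\rho_{t_j}}\sum_{n=t_j}^{t_{j+1}-1}\frac{\ell\big((n/t_j)^{-H}\xi'_{n+1}\big)}{n+1},\qquad\bar v_Q=\int_1^Qv(\ell_q)q^{-2}\,dq,$$
and let $n_j=\log\log t_j$. The summands of $n_jM_j$ are uniformly $o(1)$, and their conditional variances sum to $(\bar v_Q+o(1))n_j$. Successive conditioning gives, uniformly over histories,
$$n_j^{-1}\log\mathbf E_{t_j}e^{\theta n_jM_j}\to\theta^2\bar v_Q/2 .$$

Fix $0<y<\sqrt{2\bar v_Q}$. Fact 2 applies along any sequence of conditioning histories. So for large $j$, each of the events $M_j>y$ and $M_j<-y$ has conditional probability at least $1/j$. Let $\iota_j$ be the sign of $\ell(w_{t_j})$, taken to be $+1$ if that number is zero or undefined. Since $\iota_j$ is known at date $t_j$, almost surely $\iota_jM_j>y$ infinitely often.

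On $\mathcal E$, sum the increments of $(n/t_j)^{-H}w_n$ from $t_j$ to $t_{j+1}$, using (A.4). By (A.6), the terms involving $(A_n-H)w_n$ total $o(\rho_{t_j})$. Lemma A.4 bounds the terms involving $r_n$. We obtain
$$\frac{\iota_j\,\ell(Q^{-H}w_{t_{j+1}})}{\rho_{t_j}}\ \ge\ \iota_jM_j-c_1\int_1^Qm(\ell_q)q^{-3/2}\,dq-o(1).$$
By (A.6), the left side is eventually at most $C\|Q^{-H}\|$. Therefore
$$y\le c_1\int_1^\infty m(\ell_q)q^{-3/2}\,dq+C\|Q^{-H}\|.$$
Letting $y\uparrow\sqrt{2\bar v_Q}$ and then $Q\to\infty$ gives $\kappa_-\le c_1$, a contradiction.

*Part (b).* Fix an inner product on $E^u$. Taking extrema over unit vectors $n\in E^u$, define
$$\chi_0=\tfrac12+\max\langle n,Hn\rangle,\qquad v_0=\max v(\langle n,P\cdot\rangle),\qquad m_0=\min m(\langle n,P\cdot\rangle),$$
and set
$$\kappa_+=\sqrt{\chi_0v_0}\,/\,m_0.\tag{A.7}$$
By reducing the tolerance, we may assume that $g_t=c_1\rho_t$ with $c_1>\kappa_+$. Choose $\chi>\chi_0$, $v_1>v_0$, $0<m_1<m_0$, and $\theta,\eta\in(0,1)$ so that
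$$1+2\nu:=\theta(1-\eta^2)\,c_1^2m_1^2/(\chi v_1)>1 .$$

Near $\sigma_*$, the players use the behavior constructed in Lemma A.4 for the functional $-\langle n,P\cdot\rangle$, where $n=w_t/|w_t|$ (any unit vector if $w_t=0$). Elsewhere they use best replies. Put
$$X_t=\sqrt t\,w_t,\qquad R_t=\sqrt{1+|X_t|^2},\qquad\bar R_t=(c_1m_1/\chi)\sqrt{\log\log t},\qquad y_t=x_t-Px_t.$$
Start at a large date $T$ from a history with $|x_T|=O(1/T)$. Let $\tau$ be the first date at which $R_t>(1-\eta)\bar R_t$ or $|y_t|>\eta_0$, where $\eta_0$ is a small constant. Before $\tau$, (A.4) and Lemma A.4 give $|X_{t+1}-X_t|=O(t^{-1/2})$ and
$$\mathbf E_t\langle n,X_{t+1}-X_t\rangle\le-\frac{\chi(\bar R_t-R_t)}t,\qquad\mathbf E_t\langle n,X_{t+1}-X_t\rangle^2\le\frac{v_1}t.$$

Define
$$\Phi_t=\exp\big[(\theta\chi/v_1)(2\bar R_tR_t-R_t^2)\big].$$
Write $p=2\theta\chi(\bar R_t-R_t)/v_1$ and $\omega=|X_t|/R_t$. As a function of $X_t$, $\Phi_t$ has gradient $\Phi_tp\omega n$, Hessian $\Phi_t[p^2\omega^2nn^\top+O(\bar R_t)]$, and third derivatives $O(\bar R_t^3)\Phi_t$. Also $\bar R_{t+1}-\bar R_t=o(1/t)$. Taylor's theorem yields
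$$\mathbf E_t\Phi_{t+1}-\Phi_t\le\frac{\Phi_t}t\Big[-p\omega\chi(\bar R_t-R_t)(1-\theta\omega)+O(\bar R_t)\Big].$$
If $|X_t|\ge1$, the first term in brackets is at most $-c\bar R_t^2$, so the right side is negative. If $|X_t|<1$, the right side is at most $e^{O(\bar R_t)}/t\le(\log t)^\nu/t$.

Hence $Z_t=\Phi_t/(\log t)^{1+2\nu}$ has expected increments at most $1/(t(\log t)^{1+\nu})$, and $Z_T\to0$ as $T\to\infty$. When $R_t$ first exceeds $(1-\eta)\bar R_t$, it is still below $\bar R_t$, so $Z_t\ge1$ by the definition of $\nu$. By Fact 1, the probability of stopping in this way tends to zero with $T$.

For the stable component, choose an inner product on $E^s$ with $\langle y,Hy\rangle\le-c|y|^2$. Before $\tau$ we have $x_t=y_t+G(y_t)+w_t$, and both $w_t$ and $r_t$ are $O(\rho_t)$. So for small $\eta_0$,
$$\mathbf E_t|y_{t+1}|^2\le(1-c/t)|y_t|^2+C\rho_t^2/t.$$
The last term is summable. By Fact 1, the second kind of stop also has vanishing probability, and $y_t\to0$ on $\{\tau=\infty\}$. On that event $w_t\to0$ as well, so $z_t$ and $\phi_t$ converge to $\sigma_*$.

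*Part (c).* Here $E^u$ is a line, on which $H$ is multiplication by $\mu-1$. The functional $\ell_q$ is $q^{1-\mu}$ times the left eigenvector. The integrals in (A.5) equal $v(\ell)/(2\mu-1)$ and $m(\ell)/(\mu-\frac12)$, and $\chi_0=\mu-\frac12$. Both (A.5) and (A.7) reduce to the stated value. ∎

## REFERENCES

BENAÏM, M., AND HIRSCH, M. W. (1999). "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games Econ. Behav.* **29**, 36–72.

BRANDIÈRE, O., AND DUFLO, M. (1996). "Les algorithmes stochastiques contournent-ils les pièges?" *Ann. Inst. H. Poincaré Probab. Statist.* **32**, 395–427.

BRAVERMAN, M., MAO, J., SCHNEIDER, J., AND WEINBERG, S. M. (2018). "Selling to a No-Regret Buyer," in *Proceedings of the ACM Conference on Economics and Computation*.

CHEN, Y.-P. (1999). "Biased Coin Design with Imbalance Tolerance," *Stochastic Models* **15**, 953–975.

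DEMBO, A., AND ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. New York: Springer.

DUPUIS, P., AND KUSHNER, H. (1989). "Minimizing Escape Probabilities: A Large Deviations Approach," *SIAM J. Control Optim.* **27**, 432–445.

EFRON, B. (1971). "Forcing a Sequential Experiment to Be Balanced," *Biometrika* **58**, 403–417.

FUDENBERG, D., AND KREPS, D. M. (1993). "Learning Mixed Equilibria," *Games Econ. Behav.* **5**, 320–367.

HAJEK, B. (1982). "Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications," *Adv. Appl. Probab.* **14**, 502–525.

HARSANYI, J. C. (1973a). "Games with Randomly Disturbed Payoffs: A New Rationale for Mixed-Strategy Equilibrium Points," *Int. J. Game Theory* **2**, 1–23.

HARSANYI, J. C. (1973b). "Oddness of the Number of Equilibrium Points: A New Proof," *Int. J. Game Theory* **2**, 235–250.

HOFBAUER, J., AND SANDHOLM, W. H. (2002). "On the Global Convergence of Stochastic Fictitious Play," *Econometrica* **70**, 2265–2294.

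JORDAN, J. S. (1993). "Three Problems in Learning Mixed-Strategy Nash Equilibria," *Games Econ. Behav.* **5**, 368–386.

"Last-Iterate Convergence with Optimal Regret from Action Counts Alone" (2026). arXiv:2612.22793.

LESLIE, D. S., AND COLLINS, E. J. (2006). "Generalised Weakened Fictitious Play," *Games Econ. Behav.* **56**, 285–298.

MUTHUKUMAR, V., PHADE, S., AND SAHAI, A. (2020). "On the Impossibility of Convergence of Mixed Strategies with No Regret Learning," arXiv:2012.02125.

PEMANTLE, R. (1990). "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations," *Ann. Probab.* **18**, 698–712.

ROBBINS, H., AND SIEGMUND, D. (1971). "A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications," in *Optimizing Methods in Statistics* (J. S. Rustagi, Ed.). New York: Academic Press.
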